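# Second-Order Analysis of the Optimal Stopping Time in Active Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the second-order term of the optimal expected stopping time in fixed-confidence active hypothesis testing. Let $L=\log(1/\delta)$ and let $D_0$ be the oracle information rate. Lin, Nguyen, Xu and Ruchkin recently bounded the expected stopping time of Track-and-Stop with elimination by $L/D_0+O(\sqrt{L\log L})$. Under the same assumptions, we prove that the optimum over all $\delta$-PAC policies is $L/D_0+\kappa^*\sqrt L+O((L\log L)^{1/4})$, where $\kappa^*\ge0$ is the value of a Gaussian allocation problem. The exponent $1/4$ cannot be lowered. When the oracle allocation is unique, $\kappa^*$ is the Gaussian width of a dual optimal face and is attained by a deterministic tracking rule. A variance condition then reduces the remainder to $O(1)$. We also show that Track-and-Stop, with or without elimination, can miss the optimum by order $\sqrt L$.

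## I. INTRODUCTION

In active hypothesis testing, a controller chooses which measurement to take next and stops once it can name the true hypothesis with error probability at most $\delta$. In applications such as fault isolation, $\delta$ is fixed by a safety requirement and $L=\log(1/\delta)$ is moderate. The terms that follow the leading one can then account for much of the delay.

The first-order theory begins with Chernoff [1] and was extended by Naghshvar and Javidi [2] and by Nitinawarat, Atia and Veeravalli [3]. It identifies the optimal expected stopping time as $(1+o(1))L/D_0$. Building on the Track-and-Stop (TaS) algorithm of Garivier and Kaufmann [4] and on elimination strategies for bandits [5], Lin et al. [6, Theorem 1] proved that their algorithm Elim-TaS satisfies
$$
\mathbb E\tau\le \frac L{D_0}+C_1\sqrt{L\log(1+L)}+C_2\log^2(1+L)+C_3 .\tag{1}
$$
Their analysis leaves open which part of this excess is necessary.

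Finer results exist in special situations. Keener [7] and Lalley and Lorden [8] related Bayesian sequential design to steering a random walk into an orthant, and obtained second-order efficient feedback procedures under conditions on the experiments. Steering by feedback, and the resulting bounded excess for nondegenerate allocation problems, go back to their work. When there is no choice of action, ties among the closest alternatives produce a $\sqrt L$ term [9]. For passive multiple testing, Liu and Song [10] recently expanded the optimal sample size with remainder $O(L^{1/4+\epsilon})$. To our knowledge, the second-order term was not known for general active instances, in which feedback can remove some fluctuations but not others.

We also borrow from online resource allocation. There, re-solving a linear program and following the action it most favors gives bounded regret against a hindsight benchmark [11], and degeneracy separates that benchmark from the fluid one by a square-root term [11], [12]. Gaussian control problems have been used to refine degenerate fluid programs for restless bandits [13]. In our problem the actions generate the noise, the horizon is a stopping time, and the linear program depends on the unknown hypothesis.

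Our contributions are the following.

- **A sharp finite-sample bound.** For an explicit algorithm, the excess in (1) becomes $\kappa\sqrt L+O(L^{1/4})$ with an explicit $\kappa$. Under either of two checkable conditions it becomes $\kappa\sqrt L+O(1)$ (Theorem 1).
- **The optimal coefficient on every instance.** We prove a lower bound for all $\delta$-PAC policies and match its $\sqrt L$ coefficient, with no uniqueness or nondegeneracy assumption (Theorems 2 and 3).
- **Two separations.** A term of order $L^{1/4}$ does occur, and no analysis of Elim-TaS can yield our bound (Propositions 4 and 5).

## II. PRELIMINARIES

### A. Sensing Model

There are $K\ge2$ hypotheses and a set $\mathcal A$ of $k$ actions. Put $m=K-1$. Under hypothesis $h$, action $a$ returns an independent observation with law $P_h^a$ and density $p_a(\cdot\mid h)$ on a discrete or Euclidean space. Let $d_a(h,g)=\mathrm{KL}(P_h^a\|P_g^a)$. Write $A_t,O_t$ for the action and observation of round $t$, and $N_a(t)$ for the number of uses of $a$ up to time $t$. Set
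$$
Z_t(h,g)=\sum_{s\le t}\log\frac{p_{A_s}(O_s\mid h)}{p_{A_s}(O_s\mid g)} .
$$
The *champion* $\hat h(t)$ is a maximum-likelihood hypothesis. We make the two assumptions used in [6].

**Assumption 1 (Identifiability).** Each pair $h\ne g$ has $d_a(h,g)>0$ for some $a$.

**Assumption 2 (Sub-Gaussian evidence).** For all $h,g,a$, the variable $\log(p_a(O\mid h)/p_a(O\mid g))$ is finite and sub-Gaussian under $P^a_h$, with variance proxy $v_M$.

From now on $h$ is the true hypothesis, and dependence on it is suppressed. Vectors in $\mathbb R^m$ are indexed by the opponents $g\neq h$. Thus $Z_t=(Z_t^g)_g$ with $Z_t^g=Z_t(h,g)$. Its increment under action $a$ has mean $d_a$ and covariance $\Sigma_a$. Define
$$
d(n)=\sum_a n_ad_a,\qquad \Sigma(n)=\sum_an_a\Sigma_a,\qquad M_t=Z_t-d(N(t)).
$$
We call the martingale $M_t$ the *noise*. We write $|\cdot|$ for the $\ell_1$ norm. The constants $c,C>0$ depend on the instance, never on $\delta$, and may change between lines.

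### B. Policy and Objective

A policy may be randomized and must stop at an almost surely finite time $\tau$. It is $\delta$-PAC if it errs with probability at most $\delta$ under every hypothesis. The filtration $\mathcal F_t$ includes its random seed. We study
$$
T^*(\delta)=\inf\{\mathbb E_h\tau:\ \text{the policy is $\delta$-PAC}\}.
$$

### C. Oracle Benchmark

Without noise, the least time needed to collect evidence $x\in\mathbb R^m$ is
$$
V(x)=\min\{|n|:n\ge0,\ d(n)\ge x\}=\max_{\lambda\in\Lambda}\lambda\cdot x,
$$
where $\Lambda=\{\lambda\ge0:\lambda\cdot d_a\le1\ \forall a\}$ is a polytope by Assumption 1. In particular $V(\mathbf 1)=1/D_0$, where $D_0=\max_w\min_g\sum_aw_ad_a(h,g)$ and $w$ ranges over probability vectors.

Let $\mathcal N(x)$ be the set of minimizers, and let $\mathcal N^*=\mathcal N(\mathbf 1)$. The oracle allocations are the vectors $D_0n$ with $n\in\mathcal N^*$. Let $\Lambda^*$ be the face of dual maximizers at $\mathbf 1$, let $F^*$ be its vertex set, and let $\mathcal V$ be the set of differences of distinct points of $F^*$. Define
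$$
\psi(x)=\max_{\lambda\in F^*}(-\lambda\cdot x),\qquad \kappa(n)=\mathbb E\,\psi(G_n),
$$
where $G_n$ is centered Gaussian with covariance $\Sigma(n)$. Thus $\kappa(n)$ is a Gaussian width of $\Lambda^*$.

**Definition 1 (Quiet and regular cases).** The hypothesis $h$ is *quiet* if $\kappa(n)=0$ for every $n\in\mathcal N^*$. A point $n\in\mathcal N^*$ is *regular* if $v^\top\Sigma(n)v>0$ for every $v\in\mathcal V$.

A unique dual solution makes $h$ quiet, and a nonsingular $\Sigma(n)$ makes $n$ regular. If $\mathcal N^*$ has several points, a policy can choose among them while it watches the noise. The next definition accounts for this.

**Definition 2 (Gaussian design).** Let $B_a$, $a\in\mathcal A$, be independent driftless Brownian motions with covariances $\Sigma_a$. A *design* takes almost surely finitely many steps. At each step it uses the paths seen so far and an independent seed to choose an action $a$ and a duration. It then observes $B_a$ for that much additional time. Let $T=(T_a)$ be the total durations and $B(T)=\sum_aB_a(T_a)$. Set
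$$
\kappa^*=\inf\{\mathbb E\,\psi(B(T)):\ T\in\mathcal N^*\ \text{a.s.}\}.
$$

We have $0\le\kappa^*\le\min_{n\in\mathcal N^*}\kappa(n)$, and $\kappa^*=\kappa(n^*)$ if $\mathcal N^*=\{n^*\}$. By Brownian scaling, the infimum under the constraint $T\in z\mathcal N^*$ is $\kappa^*\sqrt z$.

## III. TRACK-AND-STOP WITH A TERMINAL TARGET

### A. Track-and-Stop Baselines

TaS makes its action counts follow the cumulative oracle allocations of the successive champions. Elim-TaS [6] discards an opponent of the champion once their log-likelihood ratio reaches $L+b_0\log t+c_0$, where $b_0,c_0>0$. It then recomputes the allocation against the remaining opponents, and it stops when none remain. Apart from choosing the champion, neither rule reacts to the noise before the first threshold crossing.

### B. Terminal-Target Algorithm

We use the constant threshold $\beta=\log(m/\delta)$. If no more noise arrived after time $t$, the cheapest final counts reaching this threshold would form the set $\mathcal N(\beta\mathbf 1-M_t)$. We track a point of that set.

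**Definition 3 (Terminal target).** Given an *anchor* $\nu\in\beta\mathcal N^*$, let $q^\nu(x)$ be the Euclidean projection of $\nu$ onto $\mathcal N(\beta\mathbf 1-x)$, and put $q(t)=q^\nu(M_t)$. A *tracking step for $h$* selects
$$
A_{t+1}\in\arg\max_a\,\bigl(q_a(t)-N_a(t)\bigr).
$$
A tracking step for another hypothesis $i$ is computed from the data in the same way, with $i$ in place of $h$.

**Algorithm 1.** Fix $n^*(i)\in\mathcal N^*(i)$ for each hypothesis $i$. Put $j_0=\lceil\beta^{1/4}\rceil$ and $t_{\max}=(1+\beta)^2/\min_iD_0(i)$. After every observation, stop and return $\hat h(t)$ if $Z_t(\hat h(t),g)\ge\beta$ for all $g\ne\hat h(t)$. Until then, sample as follows.

1. *Opening.* Perform $Kj_0$ sweeps. A sweep that begins with champion $i$ uses each action in the support of $n^*(i)$ once.
2. *Tracking.* While $t<t_{\max}$, take a tracking step for $i=\hat h(t)$ with anchor $\beta n^*(i)$.
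3. *Fallback.* Cycle through all actions.

To attain $\kappa^*$ when the oracle allocation is not unique, we use a randomized *piloted variant*. It chooses the anchor by imitating a nearly optimal Gaussian design after the opening. Appendix H specifies it.

## IV. FINITE-SAMPLE ANALYSIS OF STOPPING TIME

This section states three propositions and then the main results. The proofs are in the appendix. The plan is to compare the stopping time with $L/D_0+\psi(M_\tau)$, and then to evaluate the expectation of the last term.

### A. A Stopping Certificate

Although the target moves in every round, the counts end within bounded expected distance of it.

**Proposition 1 (Bounded overshoot).** Suppose tracking steps for $h$ are taken from a finite stopping time $s$ onward, with an $\mathcal F_s$-measurable anchor. Put
$$
r_t=\max_a\bigl(q_a(t)-N_a(t)\bigr),\qquad \sigma=\inf\{t\ge s:r_t\le0\}.
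$$
Then $\sigma<\infty$ and $Z_\sigma\ge\beta\mathbf 1$. Moreover, there is $U\ge0$ with $\mathbb EU\le C$ such that
$$
q_a(\sigma)\le N_a(\sigma)\le\max\{N_a(s),\ q_a(\sigma)+U\}\quad\text{for all }a.
$$

### B. From the Certificate to an Expectation Bound

Adaptive changes of order $\sqrt L$ in the counts change the noise by order $L^{1/4}$. In the regular case, their effect on the expectation is nevertheless bounded. In the next two propositions, $\theta$ is an integrable stopping time of any sampling rule, $z$ is large, and the constants may depend on $C_0$ and $F$.

**Proposition 2 (Counts near one allocation).** Let $n\in\mathcal N^*$, let $F\subset\mathbb R^m$ be finite, and put $\phi(x)=\max_{\lambda\in F}(-\lambda\cdot x)$. Suppose that
$$
|N(\theta)-zn|\le C_0|M_\theta|+\omega,\qquad \omega\ge0,\quad \mathbb E\omega\le C_0z^{1/4}.
$$
Then $|\mathbb E\phi(M_\theta)-\sqrt z\,\mathbb E\phi(G_n)|\le Cz^{1/4}$. The right side can be replaced by $C$ if $v^\top\Sigma(n)v>0$ for all differences $v$ of distinct points of $F$.

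**Proposition 3 (Counts near the optimal face).** If $\mathbb E\,\mathrm{dist}(N(\theta),z\mathcal N^*)\le C_0\sqrt z$, then $\mathbb E\psi(M_\theta)\ge\kappa^*\sqrt z-Cz^{1/4}$.

### C. Main Results

The following theorems hold under Assumptions 1 and 2, for every true hypothesis $h$ and every $\delta\in(0,1)$. We write $n^*=n^*(h)$.

**Theorem 1 (Finite-sample upper bound).** Algorithm 1 is $\delta$-PAC and
$$
\mathbb E\tau\le\frac L{D_0}+\kappa(n^*)\sqrt L+C(1+L)^{1/4}.
$$
If $h$ is quiet or $n^*$ is regular, the last term can be replaced by $C$.

**Theorem 2 (Lower bound).** Every $\delta$-PAC policy satisfies
$$
\mathbb E\tau\ge\frac L{D_0}+\kappa^*\sqrt L-C(1+L)^{1/4}.
$$
If $h$ is quiet, or $\mathcal N^*$ consists of one regular point, the last term can be replaced by $-C$.

**Theorem 3 (Optimal coefficient on every instance).** The piloted variant is $\delta$-PAC and
$$
\mathbb E\tau\le\frac L{D_0}+\kappa^*\sqrt L+C\bigl((1+L)\log(e+L)\bigr)^{1/4}.
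$$
Furthermore, $\kappa^*=0$ if and only if some $n\in\mathcal N^*$ has $v^\top\Sigma(n)v=0$ for all $v\in\mathcal V$.

Together they give the following expansions as $\delta\to0$.

| Case | $T^*(\delta)-L/D_0$ | Attained by |
|---|---|---|
| Quiet | $O(1)$ | Algorithm 1 |
| Unique regular $n^*$ | $\kappa(n^*)\sqrt L+O(1)$ | Algorithm 1 |
| Unique $n^*$ | $\kappa(n^*)\sqrt L+O(L^{1/4})$ | Algorithm 1 |
| Any instance | $\kappa^*\sqrt L+O((L\log L)^{1/4})$ | Piloted variant |

**Remark 1 (Comparison with elimination).** An excess of order $\sqrt{L\log L}$, as in (1), is never necessary. In the first two rows, no $\delta$-PAC policy improves on Algorithm 1 by more than a constant, even if it is tailored to $h$.

**Remark 2 (Speed and reliability).** Lin et al. also allow error $O(\delta^\alpha)$ for $\alpha\in(0,1)$. Applied at level $\delta^\alpha$, our theorems give the optimal trade-off $\alpha L/D_0+\kappa^*\sqrt{\alpha L}$, with the same remainders.

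## V. GAUSSIAN EXAMPLES

All observations in this section are Gaussian with unit variance. The results are analytical.

### A. The Environments of Lin et al.

In the skewed environment of [6], the dual solution is unique and equals $(0,50,50/9,0)$. In the hard-weak environment it is unique and equals $(800/9,0,0,0)$. The degenerate environment contains two identical hypotheses, which we merge so that Assumption 1 holds. Its only oracle allocation uses the last action, whose noise is a multiple of $\mathbf 1$ and is therefore orthogonal to $\mathcal V$.

The true hypothesis is thus quiet in all three. Algorithm 1 has $\mathbb E\tau=L/D_0+O(1)$, with $1/D_0=500/9$, $800/9$ and $200$, respectively.

### B. An Unavoidable Square-Root Term

Suppose $k$ sensors have mean zero under $h$, and each of $2k$ opponents shifts one sensor by $\pm\mu$. An action reads one sensor. The unique allocation is $n^*_a=2/\mu^2$. The face $\Lambda^*$ is given by $\lambda_{a,+}+\lambda_{a,-}=2/\mu^2$ for each $a$, and $n^*$ is regular. The coordinates of $G_{n^*}$ are $\pm\sqrt2\,\xi_a$ with independent standard normal $\xi_a$. Hence
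$$
T^*(\delta)=\frac{2k}{\mu^2}\Bigl(L+2\sqrt{L/\pi}\Bigr)+O(1).
$$

### C. Two Separations

In both examples there are two actions, and both have mean zero under $h$.

**Proposition 4 (The exponent $1/4$ is attained).** Let three opponents have means $(\sqrt2,\sqrt2,-\sqrt2)$ under action 1 and $(2,-2,0)$ under action 2. The oracle allocation is unique, and
$$
T^*(\delta)=L+\sqrt{L/\pi}+\Theta(L^{1/4}).
$$

**Proposition 5 (Elimination is not enough).** Let two opponents have means $(2,1)$ under action 1 and $(1,2)$ under action 2. Algorithm 1 has $\mathbb E\tau=4L/5+O(1)$. Both TaS and Elim-TaS have $\mathbb E\tau\ge4L/5+c\sqrt L$ for all large $L$.

## VI. CONCLUSION

The second-order cost of active testing is determined by the noise along the dual optimal face. Tracking a terminal target removes the $\sqrt L$ cost of the other fluctuations, whereas waiting for eliminations can leave that cost in place.

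Some limitations remain. The constants $C$ depend on the instance and are not uniform near ties. For non-unique allocations, the upper and lower remainders differ by a factor $(\log L)^{1/4}$. In that case the piloted variant also needs a nearly optimal Gaussian design, for which we give no efficient construction.

## APPENDIX

### A. Correctness and Basic Ingredients

Under $h$, the process $e^{Z_t(i,h)}$ is a nonnegative martingale of mean one. By Ville's inequality it reaches $e^\beta$ with probability at most $\delta/m$. A union bound over $i\ne h$ shows that both algorithms err with probability at most $\delta$. Finiteness of $\tau$ follows from (9) below.

We realize the observations as independent i.i.d. stacks, one for each action. Let $S_a(j)$ be the sum of the first $j$ centered log-likelihood vectors in stack $a$, and put $S(n)=\sum_aS_a(n_a)$. Then $M_t=S(N(t))$.

For a stopping time $\theta$, the count $N_a(\theta)$ is a stopping time for stack $a$ when the seed and all other stacks are revealed in advance. If the coordinates of $J$ and $J'$ are integrable stopping times in this sense, Wald's identities give
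$$
\mathbb ES(J)=0,\qquad \mathbb E|S(J)-S(J')|^2\le C\,\mathbb E|J-J'|.\tag{2}
$$
The same holds for $B$ and the durations of a design.

**Lemma 1 (Linear envelope).** For $\epsilon>0$ and a finite stopping time $s$, put $W_s^\epsilon=\sup_{t\ge s}\bigl(|M_t-M_s|-\epsilon(t-s)\bigr)$. Under any sampling rule,
$$
\mathbb P(W^\epsilon_s>y\mid\mathcal F_s)\le2m\exp\bigl(-2\epsilon y/(m^2v_M)\bigr),\qquad y\ge0.
$$

*Proof.* The event requires $\pm(M^g_t-M^g_s)>(y+\epsilon(t-s))/m$ for some $g$, $t$ and sign. Apply Ville's inequality to $\exp\bigl(\pm\zeta(M^g_t-M^g_s)-\zeta^2v_M(t-s)/2\bigr)$ with $\zeta=2\epsilon/(mv_M)$. ∎

The same proof applies to one stack read forward or backward from a fixed index.

We use Theorem 1 of Bonis [14]. For i.i.d. centered vectors with identity covariance and finite fourth moment, the sum of $j$ terms divided by $\sqrt j$ is within $C/\sqrt j$ of the standard Gaussian in quadratic Wasserstein distance. Applied on the range of $\Sigma_a$, this gives for each $j$ a coupling with
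$$
\mathbb E|S_a(j)-B_a(j)|^2\le C.\tag{3}
$$

**Block coupling.** Extend (3) with $j=b$ to a joint law of $b$ observations and a Brownian segment of length $b$. Use independent copies of this law for successive blocks. Either member of a pair can be generated from the other with a seed.

Suppose a sequential procedure reveals whole blocks, with total lengths $J=(J_a)$. The block discrepancies of each action are i.i.d. and centered, so Wald's identity gives
$$
\mathbb E|S(J)-B(J)|^2\le C\,\mathbb E|J|/b.\tag{4}
$$

### B. Geometric Facts

We use Hoffman's bound [15]. For each matrix $\Gamma$ there is $C$ such that $\mathrm{dist}(n,\{n':\Gamma n'\ge y\})\le C|(y-\Gamma n)^+|$ for all $n$ and all $y$ for which the set is nonempty.

**Lemma 2.** For all $\beta>0$:

(a) $V(\beta\mathbf 1-x)\le\beta/D_0+\psi(x)+C|x|^2/\beta$.

(b) $q^\nu(0)=\nu$ and $|q^\nu(x)-q^\nu(x')|\le\ell|x-x'|$, where $\ell\ge1$ is independent of $\beta$ and $\nu$.

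(c) Every integrable centered random vector $X$ satisfies
$$
c\sum_{v\in\mathcal V}\mathbb E|v\cdot X|\le\mathbb E\psi(X)\le\sum_{v\in\mathcal V}\mathbb E|v\cdot X|.
$$

*Proof.* (a) Vertices of $\Lambda$ outside $F^*$ satisfy $\lambda\cdot\mathbf 1\le1/D_0-c$. Hence $V(\beta\mathbf 1-x)=\beta/D_0+\psi(x)$ when $|x|\le c'\beta$. Otherwise the difference is at most $C|x|\le C'|x|^2/\beta$.

(b) The first claim holds because $\nu\in\mathcal N(\beta\mathbf 1)$. For the second, write $\mathcal N(\beta\mathbf 1-x)=\{n:\Gamma n\ge y\}$. Here $\Gamma$ is fixed, and $y=(0,\ \beta\mathbf 1-x,\ -V(\beta\mathbf 1-x))$ is Lipschitz in $x$.

The vectors $y$ giving a nonempty polyhedron form a convex set. On that set the polyhedron is Hausdorff continuous by Hoffman's bound, so the projection of $\nu$ is continuous in $y$. The projection equals $\nu+\Gamma_I^\dagger(y_I-\Gamma_I\nu)$, where $I$ is the set of active rows and $\dagger$ denotes the pseudoinverse. Along any segment it is therefore continuous and piecewise affine, with slopes bounded by $\max_I\|\Gamma_I^\dagger\|$.

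(c) Let $\bar\lambda$ be the average of $F^*$. Then $\psi(x)+\bar\lambda\cdot x$ is the maximum minus the mean of the numbers $-\lambda\cdot x$. It is at most their range, and at least their range divided by the number of vertices. Take expectations. ∎

### C. Champion Stabilization

As in [6], we use Hellinger affinities. The sweeps make forced exploration unnecessary. In this lemma the stopping rule is ignored.

**Lemma 3.** There is $\rho<1$ such that, whatever sampling rule follows the opening, the champion equals $h$ from the end of the opening onward with probability at least $1-m\rho^{j_0}$. The number $Q$ of sweeps begun by a wrong champion satisfies $\mathbb EQ\le C$.

*Proof.* Let $\rho<1$ be the largest affinity $\int\sqrt{dP_h^a\,dP_i^a}$ among pairs with $P_h^a\ne P_i^a$. Let $J_t(i)$ count the rounds up to $t$ whose action separates $h$ from $i$. Then $e^{-Z_t(h,i)/2}\rho^{-J_t(i)}$ is a nonnegative supermartingale.

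If $i$ is champion, then $Z_t(h,i)\le0$. Hence, with probability at least $1-m\rho^j$, no $i\ne h$ is ever champion while $J_t(i)\ge j$.

Since $d(n^*)\ge\mathbf 1$ under each hypothesis, every sweep begun by $i$ or by $h$ increases $J_t(i)$. On the event above, each wrong hypothesis therefore begins at most $j$ sweeps. This gives $\mathbb P(Q>mj)\le m\rho^j$. For $j=j_0$, at least $j_0$ of the $Kj_0$ sweeps are begun by $h$, so every $J_t(i)$ is at least $j_0$ after the opening. ∎

### D. Proof of Proposition 1

Put $\epsilon_0=1/(4k\ell)$ and $W_t=W_t^{\epsilon_0}$. Fix finite times $s\le t<t'\le\sigma$. Suppose $a$ is used in rounds $t+1,\dots,t'$, for the last time in round $j+1$. Then $q_a(j)-N_a(j)=r_j>0$, so $N_a(t')<q_a(j)+1$. By Lemma 2(b),
$$
N_a(t')-N_a(t)\le r_t+1+\ell W_t+\ell\epsilon_0(t'-t).
$$
This also holds for unused actions. Summing over $a$ and rearranging bounds $t'-t$. Hence $\sigma<\infty$ and
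$$
\sigma-t\le2k\,(r_t^++1+\ell W_t),\qquad s\le t\le\sigma.\tag{5}
$$
At time $\sigma$ we have $N(\sigma)\ge q(\sigma)$, and therefore $Z_\sigma\ge d(q(\sigma))+M_\sigma\ge\beta\mathbf 1$.

Now suppose the last use of $a$ up to time $\sigma$ is in round $j+1$, with $j\ge s$. By (5),
$$
\begin{aligned}
N_a(\sigma)=q_a(j)-r_j+1&\le q_a(\sigma)+\ell W_j+\ell\epsilon_0(\sigma-j)-r_j+1\\
&\le q_a(\sigma)+\tfrac32(1+\ell W_j)-\tfrac12r_j .
\end{aligned}
$$
We may therefore take $U=\sum_{s\le j<\sigma}\bigl(\tfrac32(1+\ell W_j)-\tfrac12r_j\bigr)^+$. Conditioning each term on $\mathcal F_j$ and using Lemma 1 gives
$$
\mathbb EU\le C\,\mathbb E\sum_{s\le j<\sigma}e^{-cr_j}.
$$
For an integer $p\ge1$, apply (5) at the first time $t\ge s$ with $r_t\le p$. It shows that the expected number of $j\in[s,\sigma)$ with $r_j\le p$ is at most $Cp$. Thus $\mathbb EU\le C\sum_{p\ge1}pe^{-c(p-1)}\le C$. ∎

### E. Proofs of Propositions 2 and 3

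**Proof of Proposition 2.** Put $N=N(\theta)$, $\bar N=\lfloor zn\rfloor$ and $\epsilon=z^{-1/4}$. With maxima taken coordinatewise, set
$$
\bar M=S(\bar N),\qquad M^\vee=S(N\vee\bar N),\qquad \eta=|M_\theta-\bar M|+|M^\vee-\bar M|.
$$
By (3), $|\mathbb E\phi(\bar M)-\sqrt z\,\mathbb E\phi(G_n)|\le C$. It remains to compare $M_\theta$ with $\bar M$.

*Step 1: an envelope for $\eta$.* Define
$$
H'=\sum_a\sup_{j\ge0}\bigl(|S_a(j)-S_a(\bar N_a)|-\epsilon|j-\bar N_a|\bigr).
$$
Define $H$ in the same way, with the suprema restricted to $j\ge2\bar N_a/3$. Then $0\le H\le H'$, and Lemma 1 gives $\mathbb E(H')^2\le C\sqrt z$.

If $H\ne H'$, then for some $a$ with $n_a>0$ the backward envelope from $\bar N_a$ with slope $\epsilon/2$ exceeds $\epsilon\bar N_a/6$. This has probability at most $Ce^{-c\sqrt z}$. By Cauchy–Schwarz, $\mathbb E(H'-H)\le C$.

We have
$$
\eta\le2(H'+\epsilon|N-\bar N|),\qquad |N-\bar N|\le C_0|\bar M|+C_0\eta+\omega+k.
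$$
For large $z$ these give $\eta\le C(1+H'+\epsilon|\bar M|+\epsilon\omega)$.

Split $\bar M=Y_1+Y_2+Y_3$, where $Y_1=S(\lfloor\bar N/3\rfloor)$ and $Y_2=S(2\lfloor\bar N/3\rfloor)-Y_1$. Then $\eta\le\max_{0\le i\le3}\eta_i$ with
$$
\eta_0=C(H'-H+\epsilon\omega),\qquad \eta_i=C(1+H+\epsilon|Y_i|)\quad(i=1,2,3).
$$
Here $\mathbb E\eta_0\le C$ and $\mathbb E\eta_i^2\le C\sqrt z$ for $i\ge1$. Thus $\mathbb E\eta\le Cz^{1/4}$, which proves the first claim.

*Step 2: anti-concentration.* Let $v^\top\Sigma(n)v>0$. For $j\in\{1,2\}$, the variable $v\cdot Y_j$ has variance at least $cz$, and the third absolute moments of its summands total at most $Cz$. By the Berry–Esseen theorem, it lies in any given interval of length $y$ with probability at most $C(1+y)/\sqrt z$.

For $i\in\{1,2,3\}$, choose $j\in\{1,2\}\setminus\{i\}$. Then $Y_j$ is independent of $(\eta_i,\bar M-Y_j)$, because $H$ involves only stack entries beyond $2\bar N_a/3$. Conditioning on this pair gives, for any fixed $C'$,
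$$
\begin{aligned}
\mathbb E\bigl[\eta\,\mathbf 1\{|v\cdot\bar M|\le C'\eta\}\bigr]
&\le\mathbb E\eta_0+\sum_{i=1}^3\mathbb E\bigl[\eta_i\mathbf 1\{|v\cdot\bar M|\le C'\eta_i\}\bigr]\\
&\le C+\frac C{\sqrt z}\sum_{i=1}^3\mathbb E[\eta_i(1+\eta_i)]\le C.
\end{aligned}\tag{6}
$$

*Step 3: comparison through $M^\vee$.* Let $X$ be either $M_\theta$ or $\bar M$. In both cases $\mathbb E[M^\vee\mid X]=X$. For $X=M_\theta$, this holds because the unused stack entries are fresh given $\mathcal F_\theta$. For $X=\bar M$, apply optional stopping to stack $a$ between $\bar N_a$ and $N_a\vee\bar N_a$, with the other stacks revealed.

Let $\lambda(x)\in F$ attain $\phi(x)$, with a fixed rule for ties, and put $v=\lambda(X)-\lambda(M^\vee)$. Then
$$
\phi(M^\vee)-\phi(X)=v\cdot M^\vee-\lambda(X)\cdot(M^\vee-X),
$$
and the last term has mean zero. Optimality of the two maximizers gives $v\cdot X\le0\le v\cdot M^\vee$. Since $|M^\vee-X|\le\eta$, it follows that $0\le v\cdot M^\vee\le C\eta$ and $|v\cdot\bar M|\le C\eta$.

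Sum (6) over the finitely many nonzero values of $v$. This gives $0\le\mathbb E\phi(M^\vee)-\mathbb E\phi(X)\le C$ for both choices of $X$, and proves the second claim. ∎

**Proof of Proposition 3.** The hypothesis implies $\mathbb E\theta\le Cz$. Take $b=\lceil\sqrt z\rceil$. A design can simulate the sampling rule: whenever the rule needs a new block of stack $a$, the design observes $B_a$ for $b$ more time units and generates the block from the coupling. Its durations are $T=b\lceil N(\theta)/b\rceil$. Put $\Delta=\mathrm{dist}(T,z\mathcal N^*)$. By (2) and (4),
$$
\mathbb E|M_\theta-B(T)|\le Cz^{1/4},\qquad\mathbb E\Delta\le C\sqrt z.\tag{7}
$$

We now modify this design so that it ends in $z\mathcal N^*$. The polyhedron $\mathcal D=z\mathcal N^*-\mathbb R_+^{k}$ is closed downward. It thus has the form $\{n:f_i\cdot n\le zy_i\ \forall i\}$, with finitely many $f_i\ge0$ and $y_i$ that do not depend on $z$.

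Run the design, but serve each request from $B_a$ only as long as the total served durations remain in $\mathcal D$. Serve the rest from an independent copy $B'_a$ contained in the seed. Let $T'\le T$ be the durations served from $B$. The simulated design always receives fresh Brownian increments. Hence $(T,\ B(T')+B'(T-T'))$ has the law of the original pair $(T,B(T))$.

If a request for $a$ is cut short, some constraint with $f_{i,a}>0$ is tight at that moment and remains tight. Therefore
$$
f_{i,a}(T_a-T'_a)\le f_i\cdot(T-T')=f_i\cdot T-zy_i\le C\Delta .
$$
So $|T-T'|\le C\Delta$. Finally, continue observing $B$ until the durations reach a point $T''\ge T'$ of $z\mathcal N^*$, say the one of least Euclidean norm. Then $|T''-T'|=z/D_0-|T'|\le C\Delta$. By (2),
$$
\kappa^*\sqrt z\le\mathbb E\psi(B(T''))\le\mathbb E\psi\bigl(B(T')+B'(T-T')\bigr)+C\sqrt{\mathbb E\Delta}.\tag{8}
$$
Combining (7) and (8) completes the proof. ∎

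### F. Proof of Theorem 1

The fallback begins by a time $t_1\le C(1+\beta)^2$. For $t\ge t_1$, Assumption 1 gives $Z_t^g\ge c(t-t_1-k)-ct/2-W_0^{c/2}$ for every $g$. By Lemma 1,
$$
(\mathbb E\tau^2)^{1/2}\le C(1+\beta)^2.\tag{9}
$$
This settles bounded $\beta$, so assume that $\beta$ is large.

Consider the *ideal run*. It uses the same stacks and the same opening, never stops, and tracks for $h$ from the end $s$ of the opening onward. We have $s\le C\beta$ and $r_s\le\beta/D_0+\ell(W^1_0+s)$. Use (5), Lemma 1 and the inequality $|M_\sigma|\le W_0^\epsilon+\epsilon\sigma$ with $\epsilon=\beta^{-1/2}$. They give
$$
\mathbb P(\sigma>C\beta)\le Ce^{-c\beta},\qquad\mathbb E\sigma^2\le C\beta^2,\qquad\mathbb E|M_\sigma|^2\le C\beta.\tag{10}
$$

Suppose that in the ideal run the champion stays at $h$ after the opening and $\sigma\le t_{\max}$. Then the actual run agrees with it until stopping, and $\tau\le\sigma$. By Lemma 3 and (10), this event fails with probability at most $Ce^{-c\beta^{1/4}}$. Cauchy–Schwarz and (9) give $\mathbb E\tau\le\mathbb E\sigma+C$.

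Put $\omega=|N(\sigma)-q(\sigma)|$. Proposition 1 gives $\sigma=V(\beta\mathbf 1-M_\sigma)+\omega$. With Lemma 2(a) and (10), we obtain
$$
\mathbb E\sigma\le\frac\beta{D_0}+\mathbb E\psi(M_\sigma)+\mathbb E\omega+C,\qquad
\omega\le kU+\sum_a\bigl(N_a(s)-q_a(\sigma)\bigr)^+.\tag{11}
$$
If $n_a^*=0$, then $N_a(s)\le Q$. If $n^*_a>0$, the $a$-th summand is at most $Kj_0\mathbf 1\{\ell|M_\sigma|\ge\beta n_a^*-Kj_0\}$, whose mean is bounded by (10). Hence $\mathbb E\omega\le C$.

Since $|N(\sigma)-\beta n^*|\le\ell|M_\sigma|+\omega$, Proposition 2 applies with $z=\beta$ and $F=F^*$. As $\beta=L+\log m$, this proves the general bound and the regular case.

Now let $h$ be quiet, and let $\mathcal A^*$ be the union of the supports of points of $\mathcal N^*$. By Lemma 2(c), $v^\top\Sigma_av=0$ for all $a\in\mathcal A^*$ and $v\in\mathcal V$. Strict complementarity [16] provides $\lambda^\circ\in\Lambda^*$ with $\lambda^\circ\cdot d_a<1$ for every $a\notin\mathcal A^*$. Since $Z_\sigma\ge\beta\mathbf 1$,
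$$
\sum_aN_a(\sigma)(1-\lambda^\circ\cdot d_a)\le\sigma-\beta/D_0+\lambda^\circ\cdot M_\sigma .
$$
Writing $y=\mathbb E\sigma-\beta/D_0$, we get $y\ge0$ and $\mathbb E\sum_{a\notin\mathcal A^*}N_a(\sigma)\le Cy$.

Only actions outside $\mathcal A^*$ contribute to $v\cdot M_\sigma$. Thus (2) and Lemma 2(c) give $\mathbb E\psi(M_\sigma)\le C\sqrt y$. By (11), $y\le C\sqrt y+C$, so $y\le C$. ∎

### G. Proof of Theorem 2

We may assume that $L$ is large and that $\mathbb E\tau\le L/D_0+(\kappa^*+1)\sqrt L$.

Fix $g\ne h$ and $y\ge0$. By a change of measure to $g$, the probability that the output is $h$ and $Z_\tau^g\le L-y$ is at most $e^{L-y}\delta=e^{-y}$. The probability that the output is wrong and $Z^g_\tau\le L-y$ is at most $\min(\delta,e^{L-y})$. Integrating over $y$,
$$
\mathbb E(L-Z_\tau^g)^+\le1+2L\delta+\delta\le3.\tag{12}
$$

Put $u=|(L\mathbf 1-Z_\tau)^+|$, so that $\mathbb Eu\le3m$. Every $\lambda\in F^*$ satisfies $\tau\ge\lambda\cdot d(N(\tau))=\lambda\cdot(Z_\tau-M_\tau)$. Hence, for a suitable constant $C_*$,
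$$
\omega_0:=\tau-L/D_0-\psi(M_\tau)+C_*u\ge0.\tag{13}
$$
Hoffman's bound for the system $n\ge0$, $d(n)\ge L\mathbf 1$, $\sum_an_a\le L/D_0$ gives
$$
\mathrm{dist}(N(\tau),L\mathcal N^*)\le C(|M_\tau|+\omega_0+u).\tag{14}
$$

We have $\mathbb E\psi(M_\tau)\ge0$. So (13) proves the quiet case, and it also shows $\mathbb E\omega_0\le C\sqrt L$. By (2), $\mathbb E|M_\tau|\le C\sqrt L$. Proposition 3 now yields
$$
\mathbb E\psi(M_\tau)\ge\kappa^*\sqrt L-CL^{1/4}.\tag{15}
$$
Together with (13), this proves the general bound.

Finally, let $\mathcal N^*=\{n^*\}$. We may assume $\mathbb E\tau\le L/D_0+\kappa^*\sqrt L+L^{1/4}$. Then (13) and (15) give $\mathbb E\omega_0\le CL^{1/4}$, so (14) verifies the hypothesis of Proposition 2 with $z=L$. If $n^*$ is regular, that proposition gives $\mathbb E\psi(M_\tau)\ge\kappa^*\sqrt L-C$, and (13) finishes the proof. ∎

### H. The Piloted Variant and Proof of Theorem 3

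For $\beta$ below a sufficiently large constant, the variant is Algorithm 1. Otherwise put $b=\lceil\sqrt\beta\rceil$ and $\gamma=C_\gamma\sqrt{\beta\log\beta}<\beta$, with $C_\gamma$ chosen below. Keep the opening, the fallback and the stopping rule. Freeze the champion $i$ at the end of the opening, and replace the tracking phase by two stages in which all quantities refer to $i$.

1. Take a design with $T\in(\beta-\gamma)\mathcal N^*$ and $\mathbb E\psi(B(T))\le\kappa^*\sqrt\beta+1$. Whenever it needs more of $B_a$, collect a block of $b$ observations from action $a$ and generate a Brownian segment from the block coupling. This uses $b\lceil T_a/b\rceil$ observations of $a$.
2. Until time $t_{\max}$, track for $i$ with anchor $\nu=T+\gamma n^\circ$, where $n^\circ\in\mathcal N^*$ is a fixed point with support $\mathcal A^*$.

By convexity, $\nu\in\beta\mathcal N^*$. Stage 1 ends at a time $s\le C\beta$. This holds under every hypothesis, because Assumption 2 makes the observation laws mutually absolutely continuous.

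Define the ideal run by taking $i=h$. The proofs of (9)–(11) and of $\mathbb E\tau\le\mathbb E\sigma+C$ apply unchanged, with constants independent of $C_\gamma$. It remains to bound the two expectations on the right of (11).

*The overshoot.* If $a\notin\mathcal A^*$, then $T_a=0$ and $N_a(s)\le Kj_0$. If $a\in\mathcal A^*$, then
$$
N_a(s)\le T_a+b+Kj_0,\qquad q_a(\sigma)\ge T_a+\gamma n_a^\circ-\ell|M_\sigma|.
$$
For large $\beta$, the inequality $N_a(s)>q_a(\sigma)$ thus requires $|M_\sigma|>c\gamma$.

Use $|M_\sigma|\le W_0^\epsilon+\epsilon\sigma$ with $\epsilon=\sqrt{(\log\beta)/\beta}$. By Lemma 1 and (10), $\mathbb P(|M_\sigma|>c\gamma)\le C/\beta$ once $C_\gamma$ is large enough. Since $N_a(s)\le C\beta$, we conclude that $\mathbb E\omega\le C\beta^{1/4}$.

*The noise.* By (2) and (4),
$$
\mathbb E|M_s-B(T)|\le C\bigl(\sqrt{j_0}+\sqrt{\beta/b}+\sqrt b\bigr)\le C\beta^{1/4}.
$$
Since $N(s)\ge T$, we have $r_s\le\gamma/D_0+\ell|M_s|$. By (5), $\mathbb E(\sigma-s)\le C\gamma$, and (2) gives $\mathbb E|M_\sigma-M_s|\le C\sqrt\gamma$. Hence $\mathbb E\psi(M_\sigma)\le\kappa^*\sqrt\beta+C(\beta\log\beta)^{1/4}$. Substitution in (11) proves the bound.

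*The criterion for $\kappa^*=0$.* If a point $n$ as in the theorem exists, then $\kappa^*\le\kappa(n)=0$ by Lemma 2(c). Otherwise compactness gives $\sum_{v\in\mathcal V}v^\top\Sigma(n)v\ge c$ on $\mathcal N^*$. Summing conditional variances over the steps of any design with $T\in\mathcal N^*$, we get $\sum_v\mathbb E(v\cdot B(T))^2\ge c$.

Since $T$ is bounded, Doob's inequality bounds the fourth moments uniformly over designs. The inequality $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$ and Lemma 2(c) then give $\kappa^*>0$. ∎

### I. Proofs for the Examples

**Proof of Proposition 4.** Here $d_1=(1,1,1)$ and $d_2=(2,2,0)$. Thus $D_0=1$, $\mathcal N^*=\{(1,0)\}$, and
$$
F^*=\{(0,0,1),\ (\tfrac12,0,\tfrac12),\ (0,\tfrac12,\tfrac12)\}.
$$
At time $\tau$, let $Y$ be $\sqrt2$ times the sum of the observations from action 1. Let $Y'(j)$ be twice the sum of the first $j$ observations from action 2, and put $Y'=Y'(N_2(\tau))$. Then
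$$
-M_\tau=(Y+Y',\ Y-Y',\ -Y),\qquad \psi(M_\tau)=\max(-Y,\ |Y'|/2).
$$
The same formula gives $\kappa^*=1/\sqrt\pi$, so Theorem 1 supplies the upper bound.

For the lower bound, take a $\delta$-PAC policy with $\mathbb E\tau\le L+\sqrt{L/\pi}+L^{1/4}$. All estimates below are uniform over such policies. As shown in Appendix G, Proposition 2 applies. The set $F=\{(0,0,1),(\frac14,\frac14,\frac12)\}$ satisfies its variance condition and has $\phi(M_\tau)=(-Y)^+$. Therefore (13) gives
$$
\mathbb E\tau\ge L+\sqrt{L/\pi}+\tfrac12\mathbb E\bigl[|Y'|\mathbf 1\{Y\ge0\}\bigr]-C.\tag{16}
$$

Define $\bar Y$ like $Y$, using the first $\lfloor L\rfloor$ entries of stack 1. The event $E=\{\bar Y\ge3\sqrt L\}$ has probability bounded away from zero. By (14) and (2), both $\mathbb E(Y-\bar Y)^2$ and $\mathbb E(Y')^2$ are at most $C\sqrt L$.

Averaging the first two coordinates of $Z_\tau$ gives $\tau+N_2(\tau)-Y\ge L-u$. With (13), this yields
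$$
N_2(\tau)\ge Y-\max(-Y,|Y'|/2)-u-\omega_0 .
$$
The variables $Y-\bar Y$, $Y'$, $u$ and $\omega_0$ are all $o(\sqrt L)$ in probability. So, outside an event of vanishing probability, $E$ implies both $Y\ge0$ and $N_2(\tau)\ge j:=\lceil\sqrt L\rceil$. Hence
$$
\begin{aligned}
\mathbb E\bigl[|Y'|\mathbf 1\{Y\ge0\}\bigr]&\ge\mathbb E\bigl[|Y'|\mathbf 1_E\bigr]-o(L^{1/4})\\
&\ge\mathbb E\bigl[|Y'(N_2(\tau)\wedge j)|\mathbf 1_E\bigr]-o(L^{1/4})\\
&\ge\mathbb P(E)\,\mathbb E|Y'(j)|-o(L^{1/4})\ \ge\ cL^{1/4}.
\end{aligned}
$$
The first step uses Cauchy–Schwarz. The second is optional stopping given stack 1. The third uses Cauchy–Schwarz and the independence of the stacks. Substituting in (16) completes the proof. ∎

**Proof of Proposition 5.** Here $d_1=(2,\frac12)$ and $d_2=(\frac12,2)$. The oracle allocation is $(\frac12,\frac12)$ and the dual solution is $\lambda=(\frac25,\frac25)$, both unique. Theorems 1 and 2 give the claim for Algorithm 1.

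Both actions satisfy $\lambda\cdot d_a=1$. By (2), any policy with finite mean stopping time has
$$
\mathbb E\tau=\tfrac45L+\tfrac25\sum_g\mathbb E(Z^g_\tau-L).
$$
The thresholds of both baselines are at least $L$, so they err with probability at most $2\delta$. By (12) at level $2\delta$, $\mathbb E(L-Z^g_\tau)^+\le C$. It therefore suffices to show that $Z_\tau^1\ge L+\sqrt L$ with probability bounded away from zero.

Put $W_t=W_t^{1/10}$. Under any sampling rule, for $t\le t'$,
$$
0.4(t'-t)-W_t\le Z_{t'}^g-Z_t^g\le2.1(t'-t)+W_t.\tag{17}
$$
Run the TaS sampling rule until $t_*=\lfloor4L/5\rfloor$. By (17), the champion is $h$ after time $2.5W_0$. The tracking rule keeps each count within $k(1+\sqrt t)$ of its cumulative target [4, Lemma 7], [6]. Hence
$$
|N_a(t_*)-t_*/2|\le2\sqrt{t_*}+2.5W_0+C.
$$
It follows that each coordinate of $d(N(t_*))$ is within $4\sqrt L$ of $L$ with probability tending to one. By (2) and the central limit theorem, $M_{t_*}/\sqrt L$ converges in law to a nonsingular Gaussian vector. With probability bounded away from zero, it lies in $[-10,-9]\times(-\infty,-100]$ and
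$$
5\sqrt L\le L-Z^1_{t_*}\le14\sqrt L,\qquad L-Z^2_{t_*}\ge96\sqrt L.\tag{18}
$$

By Lemma 1, $\max_{t\le t_*}W_t\le\sqrt L$ with probability tending to one. On that event, (17) and (18) show that no coordinate of $Z_t$ reaches $L$ by time $t_*$. They also show that all pairwise log-likelihood ratios are $O(\sqrt L)$ while the champion is wrong. So neither baseline has stopped or eliminated an opponent, and both agree with this run up to $t_*$.

To output $h$, either baseline needs $Z^2_{t'}\ge L$ at some $t'\in(t_*,\tau]$. Applying (17) to its own continuation gives
$$
Z_\tau^1\ge L-14\sqrt L+\tfrac{0.4}{2.1}\cdot96\sqrt L-2W_{t_*}\ge L+4\sqrt L-2W_{t_*}.
$$
A wrong output and the event $W_{t_*}>\sqrt L$ both have vanishing probability, which completes the proof. ∎
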